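# Second order conditions without a gap for smooth infinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize $\max_{t\in T}f_t$ over a normed space $X$. The index set $T$ is an arbitrary compact set. The functions $f_t$ have uniform second order expansions at the point under test, with derivatives that are norm continuous in $t$. We prove that quadratic growth holds if and only if two conditions are met: the Hessian of one Lagrange multiplier is coercive on a subspace of finite codimension, and an explicit semi-infinite program on a complementary subspace has quadratic growth. Nothing is assumed about the active set or the multipliers. It follows that, for such data, derivatives up to order two can certify a local minimum only if $X$ has an equivalent inner product norm. We also study what remains true under weaker continuity in $t$.

**AMS Subject Classification:** Primary 90C34, 90C48; Secondary 46C15.

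**Key words:** infinite program, quadratic growth, envelope-like effect, Legendre condition, Hilbertizable space.

## 1. Introduction

Let $T$ be a compact Hausdorff space and $X$ a real normed space. Consider the problem

$$\text{(P)}\qquad \text{minimize } f(x):=\max_{t\in T}f_t(x),\quad x\in X .$$

We ask when the derivatives of the $f_t$ up to order two guarantee that a given point is a local solution.

If $\dim X<\infty$, then (P) is a semi-infinite program. Kawasaki [11] found that nearly active indices contribute a second order term, the envelope-like effect. Ioffe's formula [10] accounts for this term by means of approximate multipliers, and together with [18, Theorem 13.24] it characterizes quadratic growth.

For general $X$, Oettli and Sach [17] gave necessary conditions with multipliers for each finite dimensional subspace. They also gave sufficient conditions with multipliers that depend on a sequence of directions. Neither kind contains the envelope term, and there is a gap between them. The results without a gap in [2] need polyhedricity or second order regularity, and hypotheses of Legendre type. Christof and Wachsmuth [5] replace the geometric hypotheses by a curvature functional, defined as a lower limit over feasible sequences, and keep semicontinuity and nondegeneracy assumptions. The general conditions of Levitin, Milyutin and Osmolovskii [13] are posed on sequences of variations in the whole space.

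We close the gap for data that are smooth in $x$ and norm continuous in $t$, in the sense of (A1) and (A2) below. Our main result, Theorem 3.1, says that quadratic growth is always decided by a semi-infinite program. If growth holds, then $X=S\oplus Y$ with $\dim S<\infty$, and on each coset of $Y$ near the solution one Lagrangian certifies it. Minimizing the Lagrangians over $Y$ gives an explicit program on $S$. The theorem has three further parts.

- A Legendre condition for a single multiplier is necessary for growth. Hence $X$ must have an equivalent inner product norm.
- At each small radius, a fixed finite number of Lagrangians certifies growth on the whole sphere.
- If the condition fails, some program with the same first and second derivatives has no local solution at the point. So no weaker second order sufficient condition exists.

It is essential to minimize over $Y$ rather than restrict to $S$. In Example 5.1 the point under test is not a local solution, although growth holds on every finite dimensional subspace. We do not treat the general geometric constraints or the $C^{1,1}$ data of [17]; see Remark 3.3 for constraints that are covered.

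Several ingredients are known. Adding almost orthogonal vectors is the standard way to prove convexity of the joint essential numerical range [14]. This device underlies Lagrange duality for finitely many quadratic forms [15, 16], and it is related to the index conditions of Milyutin, Agrachev and Arutyunov for finitely many constraints (see [1]). Lemma 2.2 is a version of the approximate multiplier rules of [10, 13]. That a reflexive space with a Legendre form is isomorphic to a Hilbert space is due to Harder [9]; see also [3]. We claim no novelty for the related Lemma 3.1. To our knowledge, the reduction for infinitely many functions, uniform over all scales and including the envelope term, is new, as are the results of Section 4.

Section 2 contains necessary conditions and Section 3 the main theorem. Section 4 weakens the continuity in $t$ and determines the scope of the sufficient condition of [17] for a large class of data. Section 5 gives examples. A minimax lemma is proved in the Appendix.

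We write $B_r$ for the closed ball of radius $r$ about the origin and $\mathcal Y$ for the family of closed subspaces of finite codimension. For a quadratic form $Q$, the associated symmetric bilinear form is $Q(x,y)$, and $\|Q\|$ is its norm. The form is *coercive* on a subspace if $Q(x)\ge\gamma\|x\|^2$ there for some $\gamma>0$. A normed space is *Hilbertizable* if it has an equivalent inner product norm.

## 2. Second order necessary conditions

The point under test is the origin, and $f(0)=0$. Throughout the paper we assume:

**(A1)** Uniformly in $t$,
$$f_t(x)=a_t+b_t(x)+\tfrac12Q_t(x)+o(\|x\|^2).$$
Here the $b_t$ form a bounded set in $X^*$, the $Q_t$ are quadratic forms with $M:=\sup_t\|Q_t\|<\infty$, and $a_t$, $b_t(x)$, $Q_t(x)$ are continuous in $t$ for each $x$.

In Sections 2 and 3 we also assume:

**(A2)** The maps $t\mapsto b_t$ and $t\mapsto Q_t$ are norm continuous.

Both assumptions hold if $f_t(x)$, $f_t'(x)$ and $f_t''(x)$ are jointly continuous, as in [17, Example 5.3].

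Let $\mathcal P$ be the weak\* compact set of Radon probability measures on $T$. For $\mu\in\mathcal P$ define $a_\mu,b_\mu,Q_\mu$ by integration, and put
$$L(\mu,x)=a_\mu+b_\mu(x)+\tfrac12Q_\mu(x),\qquad F(x)=\max_{t\in T}L(t,x).$$
Here $t$ is identified with its Dirac measure. Note that $a_\mu\le0$ and $f(x)-F(x)=o(\|x\|^2)$.

**Definition 2.1.** For $\rho\ge0$ let
$$\Lambda(\rho)=\{\mu\in\mathcal P:\ a_\mu\ge-\rho^2,\ \|b_\mu\|\le\rho\}.$$
The elements of $\Lambda:=\Lambda(0)$ are called *multipliers*.

Each $\Lambda(\rho)$ is convex and weak\* compact. The following standard fact is proved in the Appendix.

**Lemma 2.1.** Let $\Gamma\subset\mathcal P$ be nonempty, convex and weak\* compact, and let $\mathcal G\subset C(T)$. Suppose that $\max_{\mu\in\Gamma}\langle\mu,g\rangle\ge0$ for every finite convex combination $g$ of elements of $\mathcal G$. Then some $\mu\in\Gamma$ satisfies $\langle\mu,g\rangle\ge0$ for all $g\in\mathcal G$.

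The next lemma does not use (A2).

**Lemma 2.2.** Let $0$ be a local solution of (P). Then $\Lambda\ne\emptyset$, and for every $\varepsilon>0$ there are $K,r_0>0$ such that
$$\max_{\mu\in\Lambda(Kr)}L(\mu,x)\ge-\varepsilon r^2\qquad(0<r\le r_0,\ x\in B_r).$$

*Proof.* The convex function $\max_t(a_t+b_t(x))$ vanishes at $0$ and is at least $-O(\|x\|^2)$ near $0$. Hence it is nonnegative everywhere. Lemma 2.1 gives $\mu_0$ with $a_{\mu_0}+b_{\mu_0}(x)\ge0$ for all $x$, so $\mu_0\in\Lambda$.

We may assume $\varepsilon\le1$. Choose $\delta\in(0,1]$ with $4M\delta\le\varepsilon$. Choose $r_0$ so that $F\ge-\varepsilon r^2/2$ on $B_{2r}$ for $r\le r_0$. For $x\in B_r$ and $y\in B_{\delta r}$,
$$\max_t\,[L(t,x)+b_t(y)]\ge F(x+y)-2M\delta r^2\ge-\varepsilon r^2 .$$
Fix $x$. Lemma 2.1, applied to these functions as $y$ varies, gives $\mu\in\mathcal P$ with
$$L(\mu,x)\ge\delta r\|b_\mu\|-\varepsilon r^2 .$$

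Put $K_1=(M+1)/\delta$. If $\|b_\mu\|\le K_1r$, let $\nu=\mu$. Otherwise let $\nu=\theta\mu+(1-\theta)\mu_0$ with $\theta=K_1r/\|b_\mu\|$. In that case
$$L(\nu,x)\ge(M+1)r^2-\varepsilon r^2-\tfrac12Mr^2\ge0 .$$
In both cases $\|b_\nu\|\le K_1r$ and $L(\nu,x)\ge-\varepsilon r^2$. It follows that $a_\nu\ge-(1+K_1+M)r^2$. Take $K=1+K_1+M$. ∎

We now show that, on the cosets of a suitable subspace, any average of values of $L$ is almost dominated by its value at one point. The error is of second order and does not involve the size of the linear terms. This allows one subspace to serve all scales.

**Lemma 2.3.** For every $\varepsilon>0$ there are $Y_0\in\mathcal Y$ and $R>0$ with the following property. Let $Y\in\mathcal Y$ with $Y\subset Y_0$, and let $x_1,\dots,x_n$ lie in a coset $A$ of $Y$. Let $w_j\ge0$ with $\sum w_j=1$, and put
$$\bar x=\sum w_jx_j,\qquad s=\sum w_j\|x_j-\bar x\|^2 .$$
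Then there is $x\in A$ with $\|x-\bar x\|\le R\sqrt s$ and
$$L(t,x)\le\sum_jw_jL(t,x_j)+\varepsilon s\qquad\forall t\in T.\tag{2.1}$$

*Proof.* If $\dim X<\infty$, take $Y_0=\{0\}$. Otherwise define $q:X\to C(T)$ by $q(x)(t)=Q_t(x)$. By (A2) and the Arzelà–Ascoli theorem, $q(B_1)$ is relatively compact.

For $Y\in\mathcal Y$ let $W(Y)$ be the closure of $\{q(v):v\in Y,\ \|v\|=1\}$. These compact sets are directed downwards. So their intersection $W$ is nonempty, and every open set containing $W$ contains some $W(Y)$. Cover $W$ by open balls of radius $\varepsilon$ with centres $\phi_1,\dots,\phi_m\in W$. Choose $Y_0$ so that these balls cover $W(Y_0)$, and put $R=\sqrt m$.

If $s=0$, take $x=\bar x$. Suppose $s>0$ and put $z_j=x_j-\bar x\in Y$. Assign each nonzero $z_j$ to a centre within $\varepsilon$ of $q(z_j/\|z_j\|)$. This gives $s_i\ge0$ with $\sum s_i=s$ and
$$\Big\|\sum_jw_jq(z_j)-\sum_is_i\phi_i\Big\|\le\varepsilon s .\tag{2.2}$$

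A norm compact subset of $X^*$ has arbitrarily small norm on a suitable member of $\mathcal Y$, namely the common kernel of a finite net. By (A2) this applies to $\{b_t\}$ and to $\{Q_t(y,\cdot)\}$ for each fixed $y$. Let $\eta>0$. Since $\phi_i\in W$, we can choose unit vectors $v_1,\dots,v_m\in Y$, one after another, so that for all $t$ and all $k<i$
$$\|q(v_i)-\phi_i\|\le\eta,\quad|b_t(v_i)|\le\eta,\quad|Q_t(\bar x,v_i)|\le\eta,\quad|Q_t(v_k,v_i)|\le\eta .\tag{2.3}$$
Put $v=\sum\sqrt{s_i}\,v_i$ and $x=\bar x+v$. Then $\|v\|\le\sqrt{ms}$. Since $\sum w_jz_j=0$,
$$L(t,x)-\sum_jw_jL(t,x_j)=b_t(v)+Q_t(\bar x,v)+\tfrac12\Big[Q_t(v)-\sum_jw_jQ_t(z_j)\Big].$$
By (2.2) and (2.3), the right side is at most $\varepsilon s/2+O(\eta)$, uniformly in $t$. Take $\eta$ small. ∎

**Theorem 2.1.** Assume (A1) and (A2), and let $0$ be a local solution of (P). For every $\varepsilon>0$ there are $Y\in\mathcal Y$, $K,r_0>0$ and an integer $N$ such that the following hold for $0<r\le r_0$.

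(i) For every coset $A$ of $Y$ there is $\mu\in\Lambda(Kr)$ with $L(\mu,x)\ge-\varepsilon r^2$ for all $x\in A\cap B_r$.

(ii) There are $\mu_1,\dots,\mu_N\in\Lambda(Kr)$ with $\max_iL(\mu_i,x)\ge-\varepsilon r^2$ for all $x\in B_r$.

(iii) There is a multiplier $\mu_0$ with $Q_{\mu_0}(z)\ge-\varepsilon\|z\|^2$ for all $z\in Y$.

*Proof.* Take $Y=Y_0$ and $R$ from Lemma 2.3, applied with $\varepsilon/64$, and put $\rho=2+4R$. Apply Lemma 2.2 with $\varepsilon/(4\rho^2)$ and radius $\rho r$. This gives $K$ and $r_0$ such that
$$\max_{\mu\in\Lambda(Kr)}L(\mu,x)\ge-\varepsilon r^2/4\qquad(r\le r_0,\ x\in B_{\rho r}).$$
For points $x_j\in A\cap B_{2r}$ we have $s\le16r^2$, so the point $x$ of Lemma 2.3 lies in $B_{\rho r}$. Hence
$$\max_{\mu\in\Lambda(Kr)}\sum_jw_jL(\mu,x_j)\ge-\varepsilon r^2/2 .$$
By Lemma 2.1 there is $\mu\in\Lambda(Kr)$ with
$$L(\mu,x)\ge-\varepsilon r^2/2\qquad\forall x\in A\cap B_{2r}.\tag{2.4}$$
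This proves (i).

For $\mu\in\Lambda(Kr)$, the function $L(\mu,\cdot)$ has Lipschitz constant $(K+2M)r$ on $B_{2r}$. Choose $\delta\in(0,1]$ with $(K+2M)\delta\le\varepsilon/2$. Since $\dim X/Y<\infty$, there are cosets $A_1,\dots,A_N$ such that each point of $B_1$ is at distance less than $\delta$ from one of them. Applying (2.4) to $rA_1,\dots,rA_N$ gives (ii).

Finally take $A=Y$ and average (2.4) over $x=\pm rv$, where $v\in Y$ is a unit vector. Since $a_\mu\le0$, we get $Q_\mu(v)\ge-\varepsilon$. A weak\* cluster point of these measures as $r\downarrow0$ satisfies (iii). ∎

**Remark 2.1.** Conversely, if (ii) holds for every $\varepsilon$, then $f(x)\ge-o(\|x\|^2)$. Thus (ii) contains all that can be deduced at second order. By (A2), each triple $(a_\mu,b_\mu,Q_\mu)$ is a norm limit of triples belonging to finitely supported measures. After doubling $K$ and $\varepsilon$, the measures in (i) and (ii) can therefore be taken with finite support.

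## 3. Second order sufficient conditions

We say that (P) has *quadratic growth* if $f(x)\ge c\|x\|^2$ near $0$ for some $c>0$. This is equivalent to the same property of $F$.

**Definition 3.1.** A *Legendre splitting* is a decomposition $X=S\oplus Y$ with $Y\in\mathcal Y$, such that $Q_{\mu_0}$ is coercive on $Y$ for some multiplier $\mu_0$.

Given such a splitting, let $\mathcal P_Y$ be the set of $\mu\in\mathcal P$ for which $Q_\mu$ is coercive on $Y$. For $\mu\in\mathcal P_Y$ and $\ell\in X^*$ put
$$|\ell|_\mu=\sup\{\ell(z):z\in Y,\ Q_\mu(z)\le1\}.$$
For $u\in S$ define
$$\hat L(\mu,u)=\inf_{z\in Y}L(\mu,u+z)=L(\mu,u)-\tfrac12\,|b_\mu+Q_\mu(u,\cdot)|_\mu^2 .$$
This is a quadratic polynomial on the finite dimensional space $S$. The *reduced program* is the semi-infinite program
$$\text{minimize }\hat f(u):=\sup_{\mu\in\mathcal P_Y}\hat L(\mu,u),\quad u\in S .$$
For $d\in S$ and $r>0$ put $D_r(\mu,d)=2r^{-2}\hat L(\mu,rd)$, that is,
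$$D_r(\mu,d)=Q_\mu(d)+2\Big(\frac{a_\mu}{r^2}+\frac{b_\mu(d)}r\Big)-\Big|\frac{b_\mu}r+Q_\mu(d,\cdot)\Big|_\mu^2 .\tag{3.1}$$
The three terms are the Hessian of the Lagrangian, the envelope term, and the loss caused by variations in $Y$.

We need one lemma on finite families of forms.

**Lemma 3.1.** Let $G_1,\dots,G_m$ be continuous quadratic forms on $X$, and let $d\in X$, $Y\in\mathcal Y$ and $c>0$. Suppose that $\max_iG_i(x)\ge c\|x\|^2$ on $\mathbb Rd+Y$. Then some convex combination of the $G_i$ is coercive on $\mathbb Rd+Y'$ for some $Y'\in\mathcal Y$.

*Proof.* If $\dim X<\infty$, take $Y'=\{0\}$. Otherwise assume that $d=0$ or $\|d\|=1$. Put $q=(G_1,\dots,G_m)$ and define $W\subset\mathbb R^m$ as in the proof of Lemma 2.3. Let $W'=W\cup\{q(d)\}$ if $d\ne0$, and $W'=W$ otherwise.

By Carathéodory's theorem, each point $\phi$ of the convex hull of $W'$ is a convex combination $\sum s_j\phi_j$ of at most $m+1$ distinct points of $W'$. Choose unit vectors $v_j$ as follows. Use $d$ for the point $q(d)$, if it occurs. For the other points choose $v_j\in Y$ successively, with $q(v_j)$ close to $\phi_j$, and orthogonal for every $G_i$ to $d$ and to the earlier vectors.

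For suitable signs, $x=\sum\pm\sqrt{s_j}\,v_j$ satisfies $\|x\|^2\ge\max_js_j\ge1/(m+1)$. Also $q(x)=\sum s_jq(v_j)$ is as close to $\phi$ as we wish. Hence some coordinate of $\phi$ is at least $c/(m+1)$.

Lemma 2.1, with index set $\{1,\dots,m\}$, gives convex weights $\lambda$ with $\lambda\cdot\phi\ge c/(m+1)$ on $W'$. Put $G=\sum\lambda_iG_i$. By the definition of $W$, the form $G$ is coercive on some $Y'\in\mathcal Y$. Also $G(d)>0$ if $d\ne0$. Shrink $Y'$ so that $G(d,\cdot)$ vanishes on it. Then $G$ is coercive on $\mathbb Rd+Y'$. ∎

**Remark 3.1.** If a continuous form $G$ is coercive on $Y\in\mathcal Y$, then $X$ is Hilbertizable: add to $G|_Y$ the square of a Euclidean norm on a complement of $Y$. So Lemma 3.1 has the following consequence. If $X$ is not Hilbertizable, then for any continuous forms $G_1,\dots,G_m$ and any $\eta>0$, every $Y\in\mathcal Y$ contains a unit vector $v$ with $\max_iG_i(v)<\eta$.

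**Theorem 3.1.** Under (A1) and (A2), the following are equivalent.

(a) (P) has quadratic growth.

(b) The origin is a local solution of every program that satisfies (A1) with the same $a_t,b_t,Q_t$.

(c) For some Legendre splitting and some $\gamma>0$, we have $\hat f(u)\ge\gamma\|u\|^2$ for all $u\in S$ near $0$.

(d) For some Legendre splitting, every $d\in S\setminus\{0\}$ admits $K>0$ such that
$$\liminf_{r\downarrow0}\ \sup\{D_r(\mu,d):\mu\in\Lambda(Kr)\cap\mathcal P_Y\}>0 .$$

(e) There are an integer $N$ and $K,\gamma>0$ such that, for every small $r>0$, some $\mu_1,\dots,\mu_N\in\Lambda(Kr)$ satisfy
$$\max_iL(\mu_i,x)\ge\gamma r^2\quad\text{whenever }\|x\|=r .$$

If these conditions hold, then $X$ is Hilbertizable.

*Proof.* **Step 1: (a) implies that $X$ is Hilbertizable.** Let $F(x)\ge c\|x\|^2$ on $B_{r_1}$. If $\|v\|=1$ and $\max_t|b_t(v)|\le cr_1/2$, then evaluating $F$ at $r_1v$ gives $\max_tQ_t(v)\ge c$. Let $G_1,\dots,G_m$ be a $c/2$-net of $\{Q_t\}$. We obtain
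$$\max_iG_i(v)\ge c/2\quad\text{if }\|v\|=1\text{ and }\max_t|b_t(v)|\le cr_1/2 .\tag{3.2}$$
By (A2), this applies to all unit vectors of some $Y\in\mathcal Y$. Lemma 3.1 with $d=0$ and Remark 3.1 prove the claim.

**Step 2: (a) implies (e).** Denote the original norm by $\|\cdot\|_0$. In this step and the next, $\|\cdot\|$ is an inner product norm with $\|x\|\le\|x\|_0\le\kappa\|x\|$. Choose $c>0$ with $F(x)\ge c\|x\|^2$ near $0$.

The functions $\tilde L(t,x)=L(t,x)-c\|x\|^2$ satisfy (A1) and (A2), and their maximum has a local minimum at $0$. The sets $\Lambda(\rho)$ are the same for $\tilde L$ as for $L$. Apply Theorem 2.1(ii) to $\tilde L$ with $\varepsilon=c/(2\kappa^2)$. For $\|x\|_0=r$ it gives
$$\max_iL(\mu_i,x)\ge c\|x\|^2-\varepsilon r^2\ge\varepsilon r^2 .$$
The dual norm of $\|\cdot\|_0$ is dominated by that of $\|\cdot\|$, so (e) follows.

**Step 3: (a) implies (c) and (d).** These two conditions are invariant under equivalent renorming. Theorem 2.1(iii), applied to $\tilde L$ with $\varepsilon=c/2$, gives $Y_1\in\mathcal Y$ and a multiplier $\mu_0$ with
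$$Q_{\mu_0}(z)\ge\tfrac32c\|z\|^2\qquad\forall z\in Y_1 .$$
Take $Y_0$ from Lemma 2.3, applied to $L(t,x)-\frac c2\|x\|^2$ with $\varepsilon=c/4$. Put $Y=Y_0\cap Y_1$ and let $S$ be any complement of $Y$. This is a Legendre splitting.

Since $Q_{\mu_0}$ is uniformly continuous on bounded sets, there is $\rho\ge1$ such that
$$L(\mu_0,x)\ge\tfrac c2\|x\|^2\quad\text{if }\|x\|\ge\rho\operatorname{dist}(x,Y).\tag{3.3}$$
Apply Lemma 2.2 to $\tilde L$, with $\varepsilon=c/(2\rho^2)$ and radius $\rho r$. It gives $K$ and $r_0$ such that, for $r\le r_0$ and $r\le\|x\|\le\rho r$,
$$\max_{\mu\in\Lambda(Kr)}L(\mu,x)\ge c\|x\|^2-\tfrac c2r^2\ge\tfrac c2\|x\|^2 .\tag{3.4}$$

Let $A$ be a coset of $Y$ at distance $r\in(0,r_0]$ from the origin. Every $x\in A$ satisfies the hypothesis of (3.3) or of (3.4). Since $\mu_0\in\Lambda(Kr)$, we get
$$\max_{\mu\in\Lambda(Kr)}L(\mu,x)\ge\tfrac c2\|x\|^2\qquad\forall x\in A.\tag{3.5}$$
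Now take $x_j\in A$ and convex weights $w_j$. As the norm comes from an inner product, $s\le\sum w_j\|x_j\|^2$. Lemma 2.3 gives $x\in A$ with
$$\sum_jw_j\big[L(t,x_j)-\tfrac c4\|x_j\|^2\big]\ge L(t,x)-\tfrac c2\|x\|^2\qquad\forall t\in T .$$
By (3.5) and Lemma 2.1, there is a single $\mu\in\Lambda(Kr)$ with
$$L(\mu,x)\ge\tfrac c4\|x\|^2\qquad\forall x\in A.\tag{3.6}$$

Letting $x$ tend to infinity along lines in $A$ shows that $Q_\mu(z)\ge\frac c2\|z\|^2$ on $Y$. So $\mu\in\mathcal P_Y$. If $A=u+Y$ with $u\in S$, then (3.6) gives
$$\hat L(\mu,u)\ge\tfrac c4\operatorname{dist}(u,Y)^2 .$$
On $S$, the function $\operatorname{dist}(\cdot,Y)$ is an equivalent norm. Together with $\hat L(\mu_0,0)=0$, this proves (c) and (d).

**Step 4: each of (c), (d), (e) implies (a).** For (e) this follows from $F\ge L(\mu_i,\cdot)$. Suppose that a Legendre splitting is given and that (a) fails. Then there are nonzero points $x_k=u_k+z_k\to0$, with $u_k\in S$ and $z_k\in Y$, such that $F(x_k)\le\|x_k\|^2/k$.

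Since $F\ge\frac12Q_{\mu_0}$ and $Q_{\mu_0}$ is coercive on $Y$, we have $\|z_k\|=O(\|u_k\|)$. Put $r_k=\|u_k\|$. Then $0<r_k\to0$ for large $k$, and $F(x_k)\le o(r_k^2)$.

Under (c) this contradicts $F(x_k)\ge\hat f(u_k)\ge\gamma r_k^2$.

Under (d), pass to a subsequence with $u_k/r_k\to d\in S\setminus\{0\}$. There are $\gamma>0$ and $\mu_k\in\Lambda(Kr_k)$ with $L(\mu_k,r_kd+z_k)\ge\gamma r_k^2$ for large $k$. On balls of radius $O(r_k)$ about $0$, the function $L(\mu_k,\cdot)$ has Lipschitz constant $O(r_k)$. Since $\|u_k-r_kd\|=o(r_k)$, we obtain $F(x_k)\ge\gamma r_k^2-o(r_k^2)$. This is again a contradiction.

**Step 5: (a) and (b) are equivalent.** Property (a) depends only on $F$, so it implies (b). If (a) fails, choose nonzero $x_k\to0$ with $f(x_k)<2^{-k}\|x_k\|^2$. Choose $\ell_k\in X^*$ of norm one with $\ell_k(x_k)=\|x_k\|$. Let $\chi\ge0$ be a smooth function supported in $[1/2,3/2]$ with $\chi(1)=1$, and put
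$$g(x)=\sum_k2^{-k}\|x_k\|^2\,\chi\big(\ell_k(x)/\|x_k\|\big).$$
The series and its first two derivatives converge uniformly, and each term vanishes near $0$. So $g$ is of class $C^2$ and $g(0)$, $g'(0)$, $g''(0)$ vanish. The functions $f_t-g$ have the same $a_t,b_t,Q_t$, but $f(x_k)-g(x_k)<0$ for all $k$. Thus (b) fails. ∎

**Remark 3.2.** In an inner product space, applying the theorem to $f_t-c\|\cdot\|^2$ decides whether $\liminf_{x\to0}f(x)/\|x\|^2>c$. So the reduction determines the exact growth constant. If $\dim X<\infty$, one may take $Y=\{0\}$. The last term of (3.1) then disappears, and (d) is a condition of the type given in [10].

**Remark 3.3.** Let $C=\{g=0\}$ contain $0$, where $g$ is a $C^2$ map between Banach spaces and $g'(0)$ is onto with complemented kernel. Composing the $f_t$ with a $C^2$ chart of $C$ preserves (A1) and (A2). So Theorems 2.1 and 3.1 apply to minimization over $C$, with $\ker g'(0)$ in place of $X$. Inequality constrained programs lead to (P) as in [17, Remark 3.4].

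Theorem 3.1 does not extend as it stands to general convex constraints. The linear function $\sum x_n$ has quadratic growth on the positive cone of $\ell_1$.

## 4. Pointwise continuous data

The results of [17] require continuity in $t$ only for each fixed $x$. In this section we keep (A1) and drop (A2).

Define $J:X\to C(T)$ by $(Jx)(t)=b_t(x)$. Under (A2) this operator is compact. Recall that $J$ is *strictly singular* if it is bounded below on no infinite dimensional subspace.

**Theorem 4.1.** Theorem 3.1 remains true if $t\mapsto Q_t$ is norm continuous and $J$ is strictly singular.

*Proof.* Norm continuity of $b_t$ was used in Step 1, and in Lemma 2.3. After Step 1, that lemma is needed only for an inner product norm.

For Step 1, note that (3.2) still holds. Suppose that $X$ is not Hilbertizable. By Remark 3.1 we can choose successively unit vectors $v_n$, and norm one functionals $\ell_n$ with $\ell_n(v_n)=1$, such that
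$$G_i(v_n)\le c\,8^{-n},\qquad G_i(v_k,v_n)=0,\qquad\ell_k(v_n)=0\qquad(k<n,\ i\le m).$$
Let $v=\sum\alpha_nv_n$ be a finite sum. Applying $\ell_n$ gives $|\alpha_n|\le\|v\|+\sum_{k<n}|\alpha_k|$, hence $|\alpha_n|\le2^{n-1}\|v\|$. So the $v_n$ are linearly independent, and $G_i(v)\le\frac c4\|v\|^2$ on their span. By (3.2), $J$ is bounded below on this span, which is a contradiction.

For Lemma 2.3 it suffices to find, in a prescribed member of $\mathcal Y$, a unit vector $v$ with $q(v)$ close to a given $\phi\in W$ and with $\|Jv\|$ small. Choose in that subspace an orthonormal sequence $e_n$ with
$$\|q(e_n)-\phi\|\le\eta,\qquad\max_t|Q_t(e_k,e_n)|\le\eta\,2^{-k-n}\quad(k\ne n).$$
Every unit vector $v$ in the span of the $e_n$ satisfies $\|q(v)-\phi\|\le2\eta$. By strict singularity, one of them has $\|Jv\|\le\eta$. ∎

Example 5.3 shows that strict singularity cannot be weakened.

We turn to the sufficient condition of Oettli and Sach. Put $T_0=\{t:a_t=0\}$. Following [17], a sequence of unit vectors $d_k$ is *weakly critical* if $\limsup_kb_t(d_k)\le0$ for every $t\in T_0$. For our data, the hypothesis of [17, Theorem 3.2] reads:

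**(OS)** For every weakly critical sequence $d_k$ there is $\mu\in\Lambda$ with $\limsup_kQ_\mu(d_k)>0$.

The hypothesis of [17, Theorem 3.1] is the special case in which $\mu$ has finite support.

**Definition 4.1.** The data are *tame* if every bounded sequence $x_k$ has a subsequence along which $b_t(x_k)$ and $Q_t(x_k)$ converge for every $t$.

Tameness holds under (A2), and it holds whenever $T$ is countable. By Helly's selection theorem, it also holds if $T=[0,1]$ and the variations of $b_t(x)$ and $Q_t(x)$ in $t$ are bounded for $x\in B_1$.

We use the following theorem of Rosenthal [19] and Bourgain, Fremlin and Talagrand [4]. Let $\mathcal F$ be a bounded set of continuous functions on a compact metric space, in which every sequence has a pointwise convergent subsequence. Then the pointwise closure $\mathcal K$ of $\mathcal F$ is a compact set of Baire-one functions. Moreover, every point in the closure of a subset of $\mathcal K$ is the limit of a sequence from that subset. By dominated convergence, integration against a measure is therefore continuous on $\mathcal K$.

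**Theorem 4.2.** Let $\dim X=\infty$, let $T$ be metrizable, and let the data be tame. Then (OS) implies the following condition.

**(OS′)** For every $d\in X$ with $b_t(d)\le0$ on $T_0$, including $d=0$, there are $\mu\in\Lambda$ and $Y\in\mathcal Y$ such that $Q_\mu$ is coercive on $\mathbb Rd+Y$.

In particular, $X$ is Hilbertizable. If $X$ is complete, (OS′) also implies (OS).

*Proof.* Regard $j(x)=(b_t(x),Q_t(x))_{t\in T}$ as a continuous function on two disjoint copies of $T$. The quoted theorem applies to $\mathcal F=j(B_1)$.

Fix $d$ as in (OS′). For $Y\in\mathcal Y$ let $\mathcal K_Y$ be the pointwise closure of
$$\{j(x):\ x\in\mathbb R_+d+Y,\ \|x\|=1\}.$$
These compact sets are directed downwards. Let $\phi=(\phi^1,\phi^2)$ belong to their intersection $\mathcal K_\infty$. For $t\in T_0$, the choice $Y=\ker b_t$ shows that $\phi^1(t)\le0$. By the quoted theorem, $\phi=\lim j(d_k)$ for a sequence of unit vectors $d_k$. This sequence is weakly critical. So (OS) gives $\mu\in\Lambda$ with
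$$\langle\mu,\phi^2\rangle=\lim Q_\mu(d_k)>0 .$$

By compactness there are $\mu_1,\dots,\mu_m\in\Lambda$ and $c>0$ with $\max_i\langle\mu_i,\phi^2\rangle>c$ on $\mathcal K_\infty$. The same inequality then holds on some $\mathcal K_Y$. Quadratic forms are even, so
$$\max_iQ_{\mu_i}(x)\ge c\|x\|^2\qquad\forall x\in\mathbb Rd+Y .$$
Lemma 3.1 and the convexity of $\Lambda$ give (OS′). The case $d=0$ shows that $X$ is Hilbertizable.

Conversely, let $X$ be complete and let (OS′) hold. Then $X$ is reflexive. A weakly critical sequence has a subsequence converging weakly to some $d$ with $b_t(d)\le0$ on $T_0$. Take $\mu$ and $Y$ from (OS′). Along the subsequence, $\operatorname{dist}(d_k,d+Y)\to0$. Hence the lower limit of $Q_\mu(d_k)$ along it is positive. ∎

Example 5.4 shows that tameness cannot be omitted.

Finally we determine the index sets for which growth forces a Hilbert norm under (A1) alone. A compact space is *scattered* if each nonempty subset has an isolated point. The result is a quadratic analogue of Fonf's theorem on polyhedral spaces [8]. The construction of the series in its proof follows [7].

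**Theorem 4.3.** (i) Let $T$ be scattered, and let $X$ be a Banach space containing no copy of $c_0$. If (P) satisfies (A1) and has quadratic growth, then $X$ is Hilbertizable.

(ii) If $T$ is not scattered, then every separable Banach space carries a program over $T$ that satisfies (A1) and has quadratic growth.

*Proof.* (i) By Kwapień's theorem [12], a Banach space is Hilbertizable if all its separable closed subspaces are. So we may assume that $X$ is separable.

Let $F\ge c\|\cdot\|^2$ on $B_{r_1}$, and put $G_t=\frac12Q_t+b_t^2/(2cr_1^2)$. For a unit vector $v$,
$$\frac{b_t(v)}{r_1}\le\frac c2+\frac{b_t(v)^2}{2cr_1^2}.$$
Evaluating $F$ at $r_1v$ therefore shows that $\pi(x):=\max_tG_t(x)\ge\frac c2\|x\|^2$ for all $x$.

In the topology of pointwise convergence, $\{G_t\}$ is a metrizable continuous image of a scattered compact space. So it is countable [6]. List it as $G_1,G_2,\dots$, with repetitions if necessary, and put
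$$p(x)=\sup_n\,(1+1/n)\,G_n(x).$$
The functions $p$ and $\pi$ are uniformly continuous on bounded sets. Since the maximum defining $\pi$ is attained, $p(x)>\pi(x)$ for $x\ne0$.

Put $E_0=\{0\}$. Given $E_k$, let $\alpha_k$ be the supremum of $\|h\|$ over all $h$ such that $p<1$ on $E_k\pm h$. Choose such a vector $h_{k+1}$ with $\|h_{k+1}\|\ge\alpha_k/2$, and put $E_{k+1}=E_k\pm h_{k+1}$. All sums $\sum_{i\le k}\pm h_i$ lie in the bounded set $\{p<1\}$. By the Bessaga–Pełczyński theorem [6], $\sum h_k$ converges unconditionally. Hence $\alpha_k\to0$, and the closure $E$ of $\bigcup E_k$ is compact.

On $E$ we have $p\le1$, so $\pi<1$. Therefore $\pi\le\theta<1$ on $E+B_\delta$ for some $\theta,\delta>0$. Choose $m$ with $(1+1/m)\theta<1$. On $E+B_\delta$, the terms of $p$ with $n>m$ are at most $(1+1/m)\theta$.

Suppose that $X$ is not Hilbertizable, and fix $k$. Remark 3.1 gives a unit vector $v$ that is orthogonal to the finite set $E_k$ for $G_1,\dots,G_m$, and for which $\max_{n\le m}G_n(v)$ is below any prescribed positive number. If that number is small enough, then $p<1$ on $E_k\pm\delta v$. Thus $\alpha_k\ge\delta$ for all $k$, a contradiction.

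(ii) The space $T$ maps continuously onto $[0,1]$ (see [6]). By the Banach–Mazur theorem, $X$ therefore embeds isometrically in $C(T)$. Take $f_t(x)=x(t)^2$. ∎

The functions $x_n^2$ on $c_0$, together with the zero function, show that $c_0$ has to be excluded in (i).

## 5. Examples

**Example 5.1.** Let $X=\mathbb R\times\ell_2$ with the Hilbert norm, and let $T$ be the one-point compactification of $\{+,-\}\times\mathbb N$. Put $r_n=2^{-n}$. For a parameter $\kappa>0$ define
$$f_\infty(s,z)=\|z\|^2-s^2,\qquad f_{\pm,n}(s,z)=f_\infty(s,z)+r_n(\pm3s-\kappa z_n)-r_n^2 .$$
Assumptions (A1) and (A2) hold. The only multiplier is the Dirac measure at $\infty$, and $X=\mathbb R\oplus\ell_2$ is a Legendre splitting. Condition (OS) fails for the constant sequence $(1,0)$.

For every $\kappa$, if $\rho_k\downarrow0$ and $h_k\to h=(s,z)$ in norm, then
$$\liminf_k\rho_k^{-2}f(\rho_kh_k)\ge\|h\|^2 .\tag{5.1}$$
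For $s=0$ this follows from $f\ge f_\infty$. For $s\ne0$, choose $n_k$ with $\theta_k=r_{n_k}/\rho_k\in[|s|,2|s|]$. The $n_k$-th coordinate of the $\ell_2$ part of $h_k$ tends to $0$, and $3\theta_k|s|-\theta_k^2\ge2s^2$. This gives (5.1). In particular, quadratic growth holds on every finite dimensional subspace, with a common constant.

Let $\kappa=1$. For small $s\ne0$, choose $n$ with $r_n\in[\frac45|s|,\frac85|s|]$, and use the Dirac measure at $(\operatorname{sign}s,n)$. This gives
$$\hat f(s)\ge3r_n|s|-\tfrac54r_n^2-s^2\ge\tfrac35s^2 .$$
By Theorem 3.1, (P) has quadratic growth.

Let $\kappa=15$ and let $s>0$ be small. Put $z_n=s/5$ for the at most five indices with $s/6<r_n<3s$, and $z_n=0$ otherwise. Then $r_n(\pm3s-15z_n)-r_n^2\le s^2/2$ for all $n$, and $\|z\|^2\le s^2/5$. Hence $f(s,z)\le-\frac3{10}s^2$, and the origin is not a local solution.

So no test confined to finite dimensional subspaces, to parabolas or to norm convergent directions can replace the last term of (3.1).

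**Example 5.2.** Let $X=L^2(0,1;\mathbb R^n)$. Assume (A1), let $b_t$ be norm continuous, and let
$$Q_t(x)=\int_0^1\langle H_t(\omega)x(\omega),x(\omega)\rangle\,d\omega+V_t(x).$$
Here the symmetric matrix functions $H_t$ are uniformly bounded and depend continuously on $t$ in $L^1$. The $V_t$ are compact forms that depend continuously on $t$ in norm. The choice $H_t=1_{[0,t]}H$ arises for state constraints with dynamics quadratic in the control, and in general it violates (A2).

Theorems 2.1 and 3.1 remain true for these data. Step 1 is not needed, and the class is closed under subtracting $c\|\cdot\|^2$. So it suffices to check Lemma 2.3.

Choose $Y_0$ so that $|V_t|\le\varepsilon\|\cdot\|^2$ on it. Let $v_j$ be $z_j$ multiplied by a Rademacher function of high order. This does not change the integral in $Q_t$ or the norm, and $v_j$ tends weakly to $0$ as the order grows. The sets $\{b_t\}$ and $\{Q_t(y,\cdot)\}$ are norm compact. Choosing the orders successively, we can therefore make the following quantities arbitrarily small, uniformly in $t$:
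$$b_t(v_j),\quad V_t(v_j),\quad Q_t(\bar x,v_j),\quad Q_t(v_k,v_j),\quad\langle v_k,v_j\rangle,\quad\operatorname{dist}(v_j,Y)\qquad(k<j).$$
Let $v$ be the orthogonal projection of $\sum\sqrt{w_j}\,v_j$ onto $Y$. Then $x=\bar x+v$ satisfies (2.1), with $R=2$.

**Example 5.3.** Let $X$ be a Hilbert space. Let $J:X\to C(T)$ be any bounded operator that is bounded below on an infinite dimensional closed subspace $E$. On the index set $T\times[-1,1]$ define
$$f_{t,\theta}(x)=2\theta\,(Jx)(t)-\theta^2+\operatorname{dist}(x,E)^2 .$$
Near $0$ we have $f(x)=\|Jx\|^2+\operatorname{dist}(x,E)^2$, so quadratic growth holds. The Hessians do not depend on the index, and the operator of first derivatives has norm $2\|Jx\|$ at $x$. All Hessians vanish on $E$, so there is no Legendre splitting.

**Example 5.4.** Let $X=\ell_p$ with $1<p<2$. Let $T$ be the set of quadratic forms $G$ with $0\le G\le\|\cdot\|^2$. It is compact and metrizable under pointwise convergence. Put $f_G=G$. Then every measure is a multiplier.

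Let $d_k$ be unit vectors. Passing to a subsequence, assume that they converge weakly to $d$. If $d\ne0$, the square of a norming functional of $d$ verifies (OS).

If $d=0$, then along a further subsequence there are disjointly supported norm one functionals $\ell_k$ with $\ell_k(d_k)\to1$. Since $p<2$, the form $G=\sum\ell_k^2$ belongs to $T$, and $G(d_k)\to1$. Thus (OS) holds, even with Dirac measures, in a space that is not Hilbertizable. By Theorem 4.2 these data are not tame.

## Appendix

*Proof of Lemma 2.1.* Suppose that the conclusion fails. The compact sets $\{\mu\in\Gamma:\langle\mu,g\rangle\ge0\}$, $g\in\mathcal G$, then have empty intersection. So do finitely many of them, say those belonging to $g_1,\dots,g_n$. The compact convex set $\{(\langle\mu,g_j\rangle)_{j\le n}:\mu\in\Gamma\}$ is disjoint from $\mathbb R^n_+$. Strict separation gives convex weights $w_j$ with $\langle\mu,\sum w_jg_j\rangle<0$ for all $\mu\in\Gamma$. This contradicts the hypothesis. ∎

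## References

1. Arutyunov A. V. Optimality Conditions: Abnormal and Degenerate Problems. Kluwer, Dordrecht, 2000.
2. Bonnans J. F., Shapiro A. Perturbation Analysis of Optimization Problems. Springer, New York, 2000.
3. Borchard N., Wachsmuth G. Characterization of Hilbertizable spaces via convex functions. arXiv:2506.04686, 2025.
4. Bourgain J., Fremlin D. H., Talagrand M. Pointwise compact sets of Baire-measurable functions. Amer. J. Math. 100 (1978), 845–886.
5. Christof C., Wachsmuth G. No-gap second-order conditions via a directional curvature functional. SIAM J. Optim. 28 (2018), 2097–2130.
6. Fabian M., Habala P., Hájek P., Montesinos V., Zizler V. Banach Space Theory. Springer, New York, 2011.
7. Fabian M., Whitfield J. H. M., Zizler V. Norms with locally Lipschitzian derivatives. Israel J. Math. 44 (1983), 262–276.
8. Fonf V. P. Polyhedral Banach spaces. Math. Notes 30 (1981), 809–813.
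9. Harder F. Legendre forms in reflexive Banach spaces. Z. Anal. Anwend. 37 (2018), 377–388.
10. Ioffe A. D. Variational analysis of a composite function: a formula for the lower second order epi-derivative. J. Math. Anal. Appl. 160 (1991), 379–405.
11. Kawasaki H. An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems. Math. Programming 41 (1988), 73–96.
12. Kwapień S. Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. Studia Math. 44 (1972), 583–595.
13. Levitin E. S., Milyutin A. A., Osmolovskii N. P. Conditions of high order for a local minimum in problems with constraints. Russian Math. Surveys 33 (1978), no. 6, 97–168.
14. Li C.-K., Poon Y.-T. The joint essential numerical range of operators: convexity and related results. Studia Math. 194 (2009), 91–104.
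15. Matveev A. S. Spectral approach to duality in nonconvex global optimization. SIAM J. Control Optim. 36 (1998), 336–378.
16. Megretski A., Treil S. Power distribution inequalities in optimization and robustness of uncertain systems. J. Math. Systems Estim. Control 3 (1993), 301–319.
17. Oettli W., Pham Huu Sach. Second order optimality conditions for infinite programs. Preprint Nr. 103, Fakultät für Mathematik und Informatik, Universität Mannheim, 1989.
18. Rockafellar R. T., Wets R. J.-B. Variational Analysis. Springer, Berlin, 1998.
19. Rosenthal H. P. Point-wise compact subsets of the first Baire class. Amer. J. Math. 99 (1977), 362–378.
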